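# Memory–Accuracy Trade-offs for Streaming Max-Min Diversity Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min diversity maximization selects $k$ elements of a metric space whose smallest pairwise distance is as large as possible. Wang, Fabbri, and Mathioudakis build their fair streaming algorithms on a one-pass $\frac{1-\varepsilon}{2}$-approximation for the unconstrained problem. It stores $O(\frac{k\log\Delta}{\varepsilon})$ elements, where $\Delta$ is the aspect ratio. We study how far this bound can be improved when distances come from an oracle and only stored elements can be queried or returned.

For every fixed $k\ge3$, the optimal memory is $\Theta(\log\frac1\varepsilon)$, independently of $\Delta$. In general, a deterministic algorithm stores $k^{O(k)}\log\frac1\varepsilon$ elements, and every randomized algorithm needs $\Omega(k\min\{\frac1\varepsilon,e^{k/64}\log\frac1\varepsilon\})$, even when $\Delta\le3$. The earlier bound is therefore optimal for bounded $\Delta$ once $k\ge32\ln\frac1\varepsilon$. We also locate the transition: as $\varepsilon\to0$, memory $\varepsilon^{-o(1)}$ is attainable if and only if $k=o(\log\frac1\varepsilon)$.

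**Index Terms:** diversity maximization, max-min dispersion, space lower bound, streaming algorithm

## I. Introduction

A summary of a large dataset is most useful when no two of its elements are alike. *Max-min diversity maximization* (DM) formalizes this goal: given $n$ elements of a metric space, choose $k$ of them to maximize the minimum pairwise distance. Offline, the farthest-first traversal achieves ratio $\frac12$, which is optimal in polynomial time unless P=NP [3], [4].

In a data stream, the standard approach is to guess the answer. For each threshold $\mu$ in a geometric grid, one greedily collects up to $k$ elements at mutual distance at least $\mu$ [2]. Wang, Fabbri, and Mathioudakis [1, Theorem 1] proved that this gives ratio $\frac{1-\varepsilon}{2}$ with $O(\frac{k\log\Delta}{\varepsilon})$ stored elements. Here $\Delta$ is the largest distance divided by the smallest. Both of their algorithms for fairness constraints use this routine and inherit its factor $\frac{\log\Delta}{\varepsilon}$.

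Known restarting techniques [6], [7] replace $\log\Delta$ by $\log\frac1\varepsilon$. The factor $\frac1\varepsilon$ looks harder to avoid, because greedy runs with nearly equal thresholds may select entirely different elements. We show that whether it is necessary depends on how $k$ compares with $\log\frac1\varepsilon$.

**Our Contributions:** Let $M(k,\varepsilon)$ be the number of stored elements needed for a one-pass $\frac{1-\varepsilon}{2}$-approximation of unconstrained DM, in the distance-oracle model of Section III. Assume $k\ge3$ and $0<\varepsilon\le\frac1{12}$.

- We give a deterministic algorithm with memory $k^{O(k)}\log\frac1\varepsilon$ that needs no information about $\Delta$ (Theorem 1). For fixed $k$, this improves the dependence on $\frac1\varepsilon$ exponentially.
- We give a second deterministic algorithm whose memory is $\varepsilon^{-o(1)}$ whenever $k=o(\log\frac1\varepsilon)$ (Theorem 2).
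- We prove $M(k,\varepsilon)=\Omega(k\min\{\frac1\varepsilon,e^{k/64}\log\frac1\varepsilon\})$, even for randomized algorithms and distances in $[1,3]$ (Theorem 3). Thus the first algorithm is optimal for fixed $k$, and the range of $k$ in the second cannot be extended. The routine of [1] is optimal on such streams when $k\ge32\ln\frac1\varepsilon$.
- We show that ratio exactly $\frac12$ requires $\Omega(\sqrt n)$ stored elements for each fixed $k\ge3$. This is tight for $k=3$ when $n$ is known (Theorem 4).

The assumption $k\ge3$ is needed. For $k=2$, the first element and the element farthest from it give ratio $\frac12$.

Section II reviews earlier work, and Section III sets up the model. Sections IV and V contain the algorithms and the lower bounds. Section VI concludes.

## II. Related Work

Indyk et al. [8] constructed composable coresets for diversity maximization. Ceccarello et al. [9] gave streaming algorithms whose memory is exponential in the doubling dimension, and Pietracaprina et al. [10] recently treated outliers in that setting. For general metrics, the best bound we know for ratio $\frac{1-\varepsilon}{2}$ that is independent of $\Delta$ is $O(\frac k\varepsilon\log\frac1\varepsilon)$. It follows by combining [1] with the $k$-center techniques of McCutchen and Khuller [6] and Guha [7]. Our Lemma 1 uses their idea of restarting from a summary, together with the doubling algorithm of Charikar et al. [5].

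Lower bounds involving $\varepsilon$ are known for neighboring problems. Guha [7] proved such bounds for clustering algorithms that must also estimate the error of every cluster. Halldórsson et al. [13] showed that coreset-based $(\sqrt2+\varepsilon)$-approximation of the Euclidean farthest pair needs $\Omega(\frac1\varepsilon)$ points. Cohen-Addad et al. [11] and Jiang et al. [12] proved distance-oracle lower bounds for sliding windows and dynamic streams. From this line of work we borrow the device of hiding one special element among many indistinguishable ones. We know of no published lower bound on the dependence on $\varepsilon$ for $\frac{1-\varepsilon}{2}$-approximate DM.

For the fair problem, further streaming algorithms appear in [14], [15], and recent offline results in [16]–[18]. These works concern the approximation ratio and efficiency under group quotas, rather than the memory needed to approach $\frac12$.

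## III. Preliminaries

### A. Problem and Model

Let $X$ be a stream of $n\ge k$ distinct elements of a metric space. Write $div(S)$ for the minimum distance between two elements of $S$, and $d(x,S)=\min_{y\in S}d(x,y)$. A minimum over the empty set is $\infty$. Let $\mathtt{OPT}$ be the largest diversity of a $k$-subset of $X$.

An algorithm reads $X$ once. It can query the distance between any two elements that it holds, including the current one. An element's label reveals only its position in the stream. Dropped elements cannot be recovered, and the output must consist of held elements.

We define $M(k,\varepsilon)$ as the least $s$ for which some randomized algorithm holds at most $s$ elements and, on every stream, returns a $k$-set of diversity at least $\frac{1-\varepsilon}{2}\mathtt{OPT}$ with probability at least $\frac12$. Our lower bounds allow unlimited time and auxiliary memory. Our upper bounds also count auxiliary words, each holding a number or a pointer. Unless stated otherwise, $0<\varepsilon\le\frac1{12}$.

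We use two consequences of the triangle inequality.

- **(F1)** If $div(Y)\ge2r$, $o\in Y$, and $d(u,o)\le\rho$, then $d(u,Y\setminus\{o\})\ge2r-\rho$.
- **(F2)** If every element of a $j$-set $Y$ is within distance $\rho$ of a set of fewer than $j$ elements, then $div(Y)\le2\rho$.

### B. Reduction to a Single Scale

For an interval $J=(\alpha,\beta]$ with $0<\alpha<\beta\le\frac32\alpha$, put $a(J)=2\alpha-\beta$. Then $\frac\alpha2\le a(J)<\alpha$, and $2r-a(J)\ge\beta$ for all $r\in J$.

**Definition 1 (Solver).** A *$(j,J)$-solver with tolerance $\eta$* reads a stream and occasionally reports $j$-subsets of its input, subject to two conditions.

- **(S1)** Its first report has diversity at least $a(J)$.
- **(S2)** If $r\in J$ and its input so far contains a $j$-set of diversity at least $2r$, then some report so far has diversity at least $r-\eta$.

A solver is *quiet* until its first report.

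**Lemma 1.** *Let $k\ge2$. Suppose that every $J=(\alpha,\frac32\alpha]$ has a $(k,J)$-solver with tolerance $\varepsilon\alpha/2$ that uses space $F$, and space $c$ while quiet. Then DM has a $\frac{1-\varepsilon}{2}$-approximation in space $O(k+F+c\log\frac1\varepsilon)$.*

*Proof.* We run the doubling algorithm. Let $C$ be the first $k$ elements and $\lambda=div(C)$. A later element $x$ joins $C$ if $d(x,C)\ge\lambda$. While $|C|=k$, double $\lambda$ and replace $C$ by a maximal subset of diversity at least $\lambda$.

By induction, every element seen is within $2\lambda$ of $C$. Hence, after each update, the current prefix satisfies $\lambda/2\le\mathtt{OPT}\le4\lambda$. The lower bound comes from $C$ before the last doubling, and the upper bound from (F2).

Let $\delta=\varepsilon/2$. Maintain a solver for $(\alpha,\frac32\alpha]$ for each integer power $\alpha$ of $\frac32$ in the window $[\lambda/12,\,2\lambda/\delta]$, and keep the best report. The initial solvers receive the first $k$ elements. If $\alpha$ enters the window while $x$ is processed, its solver receives the set $C$ from before $x$, then $x$, and then the rest of the stream. Before $x$ we had $2\lambda<\delta\alpha$. So every element of $X$ is within $\delta\alpha$ of that solver's input.

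At the end, let $r=(1-\delta)\mathtt{OPT}/2$, so that $r\in[\lambda/8,2\lambda]$. The power $\alpha$ with $r\in(\alpha,\frac32\alpha]$ lies in the window. Its solver's input contains $k$ elements at mutual distance at least $\mathtt{OPT}-2\delta\alpha\ge2r$. By (S2), some report has diversity at least
$$r-\delta\alpha\ge(1-\delta)^2\,\mathtt{OPT}/2\ge\tfrac{1-\varepsilon}{2}\mathtt{OPT}.$$

The window contains $O(\log\frac1\varepsilon)$ powers. By (S1), a solver that is not quiet has $\alpha/2\le\mathtt{OPT}\le4\lambda$. Only $O(1)$ powers in the window satisfy this. ∎

## IV. Algorithms

Both algorithms exploit the slack in (F1). Suppose that a stored element represents an optimal element within distance $\rho<r$. Then the other optimal elements are at least $2r-\rho$ away from it, so any filter radius in $[r,2r-\rho]$ is safe. One filter can therefore serve many targets $r$. The cost is that we must guess which stored elements are representatives.

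### A. Streaming Algorithm for Fixed $k$

The algorithm consists of three mutually recursive procedures with a common tolerance $\eta$. A call reads only elements that arrive after it starts, and passes its reports to its caller. In each procedure, $J=(\alpha,\beta]$.

**Solve$(j,J)$.** If $j=1$, report the first element and stop. Otherwise, set $N=\emptyset$ and proceed as follows.

1. If an arriving element $u$ has $d(u,N)\ge a(J)$, add it to $N$. Start Solve$(j-1,J)$ on the later elements at distance at least $\beta$ from $u$, and add $u$ to each report of that call.
2. Once $|N|=j$, report $N$ and stop enlarging it. Keep the calls from step 1 running. Start Track$(j,\{u\},J)$ for an arbitrary $u\in N$.

**Track$(j,Q,J)$**, where $1\le|Q|\le j$ and $div(Q)\ge\beta$. If $|Q|=j$, report $Q$ and stop. Otherwise, maintain the input element $y$ farthest from $Q$, set $\rho_0=\alpha$, and run phases $i=0,1,\dots$ as follows.

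1. Set $N_i=Q$. Start Extend$(j,P,\rho_i,J)$ for every nonempty $P\subseteq Q$.
2. If an arriving element $u$ has $d(u,N_i)>\rho_i$, add it to $N_i$ and start Extend$(j,\{u\},\rho_i,J)$.
3. Once $|N_i|=j$, report $N_i$ and end the phase. Set $\rho_{i+1}=\min\{\beta,d(y,Q)\}$. Delete the Extend calls of phase $i-1$ and the current recursive Track call, if they exist. Start Track$(j,Q\cup\{y\},(\rho_i,\rho_{i+1}])$.

If $\rho_{i+1}=\beta$, then phase $i+1$ omits steps 1–3 and lasts forever, while the existing calls continue. In step 3 we have $div(N_i)\ge\rho_i$, $\rho_{i+1}>\rho_i$, and $div(Q\cup\{y\})\ge\rho_{i+1}$. In particular, the recursive call is valid.

**Extend$(j,P,\rho,J)$**, where $1\le|P|<j$, $div(P)\ge\beta$, and $\alpha\le\rho<\beta$. For $t\ge0$, let
$$\eta_t=(3/2)^t\eta,\qquad J_t=J\cap(\rho+\eta_t,\ \rho+\eta_{t+1}].$$

1. For each nonempty $J_t$, run Solve$(j-|P|,J_t)$ on the elements at distance at least $\rho+\eta_{t+1}$ from $P$. Add $P$ to each of its reports.
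2. When call $t$ first reports, delete all calls $t'\le t-3$.

**Approximation Ratio:** Track may run arbitrarily many phases. The main point is that it needs only the last two, because $Q$ alone represents everything older.

**Lemma 2.** *Solve$(j,J)$ is a $(j,J)$-solver with tolerance $\eta$.*

*Proof.* We use induction on $j$. The case $j=1$ is immediate, so let $j\ge2$. Every set used inside a Solve call consists of elements of its input, and hence so does every report.

*Step 1: Extend.* Let $r\in J$ with $r>\rho+\eta$. Suppose that the input contains $j-|P|$ elements at mutual distance at least $2r$, each at distance at least $2r-\rho$ from $P$. We claim that some report has diversity at least $r-\eta$.

Choose $t$ with $r\in J_t$. Since $2r-\rho>\rho+2\eta_t\ge\rho+\eta_{t+1}$, these elements pass the filter of call $t$. If that call has not been deleted, it has reported a set of diversity at least $r-\eta$. Adding $P$ preserves this bound, because $div(P)$ and the filter radius are both at least $r$.

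Otherwise, some call $q\ge t+3$ has reported. We have $a(J_q)\ge\rho+\eta_q/2$. By (S1), its first report together with $P$ has diversity at least
$$\rho+\eta_q/2\ge\rho+\tfrac98\eta_{t+1}\ge r.$$

*Step 2: Track.* We show that Track$(j,Q,J)$ satisfies (S2), by downward induction on $|Q|$. If $|Q|=j$, it reports a set of diversity at least $\beta$. Otherwise, let $r\in J$, and suppose that the input so far contains a $j$-set $Y$ with $div(Y)\ge2r$. Let $i$ be the current phase.

For every phase $q$ with $\rho_q<\beta$, all input preceding that phase is within $\rho_q$ of $Q$. Thus, if $\rho_i<\beta$, all input so far is within $\rho_i$ of $N_i$. As $|N_i|<j$, (F2) gives $r\le\rho_i$. This inequality also holds if $\rho_i=\beta$. Since $r>\rho_0$, it follows that $i\ge1$.

Put $\rho=\rho_{i-1}$. If $r\le\rho+\eta$, the report $N_{i-1}$ suffices. Otherwise, consider the first element $o$ of $Y$.

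- **Case 1: $o$ arrived before phase $i-1$.** The elements of $Y$ preceding that phase are within $\rho<r$ of $Q$. Their nearest elements in $Q$ are therefore distinct, and form a set $P$. The other $j-|P|$ elements of $Y$ arrive later and, by (F1), are at distance at least $2r-\rho$ from $P$. Step 1 applies to the call Extend$(j,P,\rho,J)$ of phase $i-1$.
- **Case 2: $o$ arrived during phase $i-1$.** Just after $o$ is processed, some $u\in N_{i-1}$ has $d(u,o)\le\rho$. The call Extend$(j,\{u\},\rho,J)$ then receives all of $Y\setminus\{o\}$. Step 1 applies by (F1).
- **Case 3: $o$ arrived during phase $i$.** The current recursive Track call receives all of $Y$, and $r\in(\rho_{i-1},\rho_i]$. The induction hypothesis applies.

In each case, the call used has not been deleted.

*Step 3: Solve.* The first report is either $N$ or the first report of a call from step 1 with its element $u$ added. Both have diversity at least $a(J)$, which proves (S1).

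For (S2), let $r$, $Y$, and $o$ be as above. If $o$ arrives after $N$ is complete, Step 2 applies. Otherwise, some $u\in N$ arriving no later than $o$ has $d(u,o)<a(J)$. By (F1), the rest of $Y$ is at distance at least $2r-a(J)\ge\beta$ from $u$. The call started for $u$ receives these $j-1$ elements, and the induction hypothesis gives the required report. ∎

**Complexity Analysis:** An Extend call runs logarithmically many solvers, but almost all of them are quiet. This prevents the logarithms from multiplying through the recursion.

**Theorem 1.** *For $k\ge2$, DM has a deterministic one-pass $\frac{1-\varepsilon}{2}$-approximation in space $k^{O(k)}\log\frac1\varepsilon$.*

*Proof.* Run Solve$(k,(\alpha,\frac32\alpha])$ with $\eta=\varepsilon\alpha/2$. Every interval in the recursion has length at most $\alpha/2$. Each Extend call therefore has at most $L=O(\log\frac1\varepsilon)$ solvers. By its deletion rule, at most three of them are not quiet.

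A quiet Solve call has not started Track, and all its subcalls are quiet. Its space satisfies $c(j)\le O(j)+j\,c(j-1)$, so $c(j)=O(j!)$.

Let $F(j)$ bound the space of an arbitrary call Solve$(j,\cdot)$. It has at most $j$ subcalls from step 1 and a chain of at most $j$ Track calls. Each Track call keeps two phases. Each phase has at most $j^p$ Extend calls with $|P|=p$. Hence, for some $G=O(k^{2k}L)$ and all $j\le k$,
$$F(j)\le G+7k\sum_{p=1}^{j-1}k^pF(j-p).$$
Since $7k\sum_{p\ge1}(15k)^{-p}\le\frac12$, induction gives $F(j)\le2G(15k^2)^{j-1}$. Lemmas 1 and 2 complete the proof. ∎

**Comparison with Prior Art:** For fixed $k$, Theorem 1 reduces the memory from $O(\frac1\varepsilon\log\frac1\varepsilon)$ to $O(\log\frac1\varepsilon)$. It can also replace the streaming phase of the two-group algorithm SFDM1 [1]. The swapping step of SFDM1 needs only three unconstrained solutions, one for the whole stream and one for each group.

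### B. Streaming Algorithm for Growing $k$

The factor $k^{O(k)}$ becomes polynomial in $\frac1\varepsilon$ before $k$ reaches $\log\frac1\varepsilon$. To cover the remaining range, we combine a bounded search tree with a few levels of refinement.

Fix $J=(\alpha,\frac32\alpha]$, $\eta=\varepsilon\alpha/2$, an integer $g\ge1$, and $B=\lceil(2/\varepsilon)^{1/g}\rceil$. Split $J$ into $B$ equal half-open intervals, and repeat this to depth $g$. Intervals of depth $g$ have length at most $\eta/2$. Write $\beta_I$ for the right endpoint of an interval $I$.

Each *active* interval has a family of states $(P,Z)$, consisting of accepted and rejected elements. Initially, the intervals of depth one are active, each with the state $(\emptyset,\emptyset)$. An arriving element $x$ is processed as follows.

1. In each active $I$, replace every state with $d(x,P)\ge\beta_I$ and $d(x,Z)\ge a(I)$ by the two states $(P\cup\{x\},Z)$ and $(P,Z\cup\{x\})$.
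2. Report every set $P\cup Z$ of size $k$. Let $v$ be the best diversity reported so far, or $0$ if there is none.
3. Deactivate each interval that has just reported, and each interval $I$ with $\beta_I\le v$.
4. For each interval of depth less than $g$ that has just reported, activate its children $I$ with $\beta_I>v$. Each inherits the parent's states with $Z$ reset to $\emptyset$.

Every state of $I$ satisfies $div(P)\ge\beta_I$ and $div(P\cup Z)\ge a(I)$. If a state has $|P|=k$, then $v\ge\beta_I$ and no child of $I$ is activated. So between arrivals, all states of active intervals have $|P\cup Z|<k$.

**Approximation Ratio:** We follow one state that has made the correct choices.

**Lemma 3.** *This procedure is a $(k,J)$-solver with tolerance $\eta$.*

*Proof.* Condition (S1) follows from $a(I)\ge a(J)$. For (S2), fix $r\in J$ and a $k$-set $Y$ in the input with $div(Y)\ge2r$. We claim that, as long as some active interval $I$ contains $r$, it has a state $(P,Z)$ with an injection $\varphi:P\to Y$ such that:

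1. $\varphi(P)$ contains every element of $Y$ that has arrived;
2. every element of $Y\setminus\varphi(P)$ is at distance at least $\beta_I$ from $P$ and at least $a(I)$ from $Z$.

This holds initially. If $x$ fails the test in step 1, then $x\notin Y\setminus\varphi(P)$, and we keep the state.

Suppose that $x$ passes. If some $o\in Y\setminus\varphi(P)$ has $d(x,o)<a(I)$, accept $x$ and set $\varphi(x)=o$. By (F1), the other elements of $Y$ are at distance at least $2r-a(I)\ge\beta_I$ from $x$. This case includes $x\in Y\setminus\varphi(P)$, where $o=x$. If there is no such $o$, reject $x$. Both choices preserve the claim, as does passing to the child interval containing $r$.

Once all of $Y$ has arrived, the claim would force $|P|=k$. So no active interval contains $r$ at that time. Either $v\ge r$, or an interval $I\ni r$ of depth $g$ has reported. In the latter case, $v\ge a(I)=\beta_I-2|I|\ge r-\eta$. ∎

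**Complexity Analysis:** Below depth one, only intervals near $v$ are active.

**Theorem 2.** *For integers $k\ge2$ and $g\ge1$, DM has a deterministic one-pass $\frac{1-\varepsilon}{2}$-approximation in space $O\big(gk\,(eg)^k\,\varepsilon^{-1/g}\log\frac1\varepsilon\big)$.*

*Proof.* The parent $I$ of an active interval of depth at least two satisfies $\beta_I-2|I|\le v<\beta_I$. At most two intervals of each depth satisfy this. So at most $2gB$ intervals are active.

The states of one interval correspond to leaves of a binary tree of accept/reject choices. Each path has at most $k$ choices per depth and at most $k$ acceptances in total. Padding the paths with rejections shows that there are at most $\sum_{i\le k}\binom{gk}{i}\le(eg)^k$ states. Each takes $O(k)$ space. Now apply Lemma 3, and Lemma 1 with $c=F$. ∎

## V. Lower Bounds

The hard stream has many blocks, each intended for a different value of $\mathtt{OPT}$. A short suffix selects one block and makes all later blocks useless. Earlier blocks can replace the selected one only if the algorithm has guessed a hidden set.

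### A. The Hard Instance

Let $k\ge3$, $K=k-1$, and $h=\max\{2,\lfloor K/2\rfloor\}$. Fix positive integers $\Lambda$ and $B\le e^{h/16}$.

We need a family $\mathcal A$ of $h$-subsets of $[K]$ with pairwise intersections of size at most $3h/4$. If $B=1$, take a single set. If $B\ge2$, then $h\ge12$ and hence $h\le K/2$. By Hoeffding's inequality for sampling without replacement [19], a random $h$-set meets a fixed one in more than $3h/4$ elements with probability at most $e^{-h/8}$. Greedy selection therefore yields at least $e^{h/8}$ sets. Since $h\le6e^{h/16}$, we can take $|\mathcal A|=\lceil hB/6\rceil$.

For $\ell\in[\Lambda]$ and $0\le t\le B$, define
$$\theta_\ell=4^{\ell-\Lambda-1},\qquad r_{\ell,t}=1+\theta_\ell\Big(1+\frac tB\Big),\qquad R_\ell=1+4\theta_\ell.$$
Then $1<r_{\ell,0}<\dots<r_{\ell,B}<R_\ell\le2$, and $R_\ell=r_{\ell+1,0}$ for $\ell<\Lambda$.

**Base Stream:** The *blocks* $(\ell,t)\in[\Lambda]\times[B]$ arrive in lexicographic order. For each $A\in\mathcal A$ and $i\in A$, in a fixed order, block $(\ell,t)$ contains a *cloud* $(\ell,t,A,i)$ of $w=h^2B\Lambda$ consecutive elements. These elements belong to *column* $i$. If $x$ is in column $j$ and precedes an element $y$ of cloud $(\ell,t,A,i)$, set
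$$d_0(x,y)=\begin{cases}1&\text{if }j=i,\\ R_\ell&\text{if }j\in A\setminus\{i\},\\ r_{\ell,t}&\text{if }j\notin A.\end{cases}$$
All these distances lie in $[1,2]$, so $d_0$ is a metric.

**Planted Solution:** Choose $(\ell^*,t^*,A^*)\in[\Lambda]\times[B]\times\mathcal A$ uniformly. For each $i\in A^*$, choose a uniform element $o_i$ of cloud $(\ell^*,t^*,A^*,i)$. Put
$$b=r_{\ell^*,t^*-1},\qquad r=r_{\ell^*,t^*},\qquad D=b+r.$$
Then $2<D<1+R_{\ell^*}\le3$.

Append an element $z_0$ and an element $z_j$ for each $j\in[K]\setminus A^*$. Let $Y$ consist of the $o_i$ and the appended elements, so $|Y|=k$. Define the distance $d$ by four rules.

- **(a)** Distinct elements of $Y$ are at distance $D$.
- **(b)** If $x\notin Y$ lies in a later cloud than $o_i$, then $d(o_i,x)=2$.
- **(c)** Let $x\notin Y$ be in column $j$. If $j\notin A^*$, then $d(z_j,x)=b$. If $j\in A^*$ and $x$ lies in a block after $(\ell^*,t^*)$, then $d(z_0,x)=b$. All other distances from $x$ to appended elements are $2$.
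- **(d)** All remaining distances agree with $d_0$.

**Lemma 4.** *The function $d$ is a metric with nonzero distances in $[1,3]$, and $\mathtt{OPT}=D$.*

*Proof.* Only pairs inside $Y$ have distance outside $[1,2]$. It therefore suffices to check $d(p,x)+d(q,x)\ge D$ for distinct $p,q\in Y$ and $x\notin Y$. This holds if either term is $2$. So consider the distances from $x$ to $Y$ that rules (b) and (c) do not set to $2$.

If $x$ lies in a block after $(\ell^*,t^*)$, there is only one such distance. Otherwise, let $j$ be the column of $x$. Each such distance to an $o_i$ is given by $d_0$, with $x$ in the cloud of $o_i$ or an earlier one.

- If $j\in A^*$, at most one of these distances is $1$, and the others are $R_{\ell^*}$. Any two sum to at least $1+R_{\ell^*}>D$.
- If $j\notin A^*$, one of them is $b$, and the others are $r$. Any two sum to at least $b+r=D$.

Finally, $div(Y)=D$ is the largest distance in the instance. ∎

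**Lemma 5.** *Let $S$ be a $k$-set with $div(S)>b$ that contains no $o_i$. Then $S$ contains either (i) at least $h/4$ elements of block $(\ell^*,t^*)$, or (ii) an element of a cloud $(\ell^*,t,A^*,i)$ with $t<t^*$.*

*Proof.* After removing the $o_i$, partition the stream into $k$ parts: the set $\{z_0\}$, each column $j\in A^*$, and each column $j\notin A^*$ together with $z_j$. Every part has diameter at most $b$, so $S$ contains exactly one element of each. In particular, $z_0\in S$. By rule (c), the $h$ elements of $S$ in the columns of $A^*$ lie in blocks no later than $(\ell^*,t^*)$.

Suppose that (i) fails. Those of the $h$ elements that lie in strictly earlier blocks form a set $T$ with $|T|>3h/4$, so $|T|\ge2$. Let $y$ be the last element of $T$, and let $(\ell,t,A,i)$ be its cloud.

If $\ell<\ell^*$, the other elements of $T$ are within $R_\ell\le b$ of $y$, a contradiction. Thus $\ell=\ell^*$ and $t<t^*$, which gives $r_{\ell,t}\le b$. By the definition of $d_0$, every column meeting $T$ must then belong to $A$. Hence $|A\cap A^*|>3h/4$, and so $A=A^*$. ∎

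### B. The Memory Bound

**Lemma 6.** *Let $\varepsilon\ge0$ satisfy $3\varepsilon B4^\Lambda\le1$. An algorithm holding at most $s\le hB\Lambda/32$ elements achieves ratio $\frac{1-\varepsilon}{2}$ on the random instance with probability at most $11/32$.*

*Proof.* We have $r-b\ge4^{-\Lambda}/B$ and $D<3$, so $r-b>\varepsilon D$. Therefore
$$b=\frac{D-(r-b)}2<\frac{1-\varepsilon}{2}\mathtt{OPT},$$
and a successful output has diversity greater than $b$.

Fix the algorithm's random bits and run it on the base stream with metric $d_0$. This *base run* is independent of the planted choices. Let $W$ be the set it holds at the end. Consider three events.

- $E_1$: for some $i\in A^*$, the base run still holds $o_i$ after finishing the cloud of $o_i$. Then $\Pr[E_1]\le hs/w\le\frac1{32}$.
- $E_2$: $W$ contains at least $h/4$ elements of block $(\ell^*,t^*)$. At most $4s/h$ blocks have this property, so $\Pr[E_2]\le4s/(hB\Lambda)\le\frac4{32}$.
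- $E_3$: $W$ meets a cloud $(\ell^*,t,A^*,i)$ with $t<t^*$. This is impossible if $B=1$. Otherwise, each element of $W$ determines one pair $(\ell,A)$, so $\Pr[E_3]\le s/(\Lambda|\mathcal A|)\le\frac6{32}$.

On the base stream, $d$ and $d_0$ differ only between some $o_i$ and an element of a later cloud. Suppose that $E_1$ fails. By induction over the stream, the actual run then agrees with the base run, because it drops each $o_i$ before such a pair can be queried. Its output consists of elements of $W$ and appended elements, and contains no $o_i$. By Lemma 5, success requires $E_2$ or $E_3$. Summing the three probabilities and averaging over the random bits proves the lemma. ∎

**Theorem 3.** *For $k\ge3$ and $0<\varepsilon\le\frac1{12}$,*
$$M(k,\varepsilon)=\Omega\Big(k\cdot\min\Big\{\frac1\varepsilon,\ e^{k/64}\log\frac1\varepsilon\Big\}\Big).$$
*Moreover, $M(k,\varepsilon)=\Omega(k/\varepsilon)$ whenever $k\ge32\ln\frac1\varepsilon$. Both bounds hold on streams of length $\mathrm{poly}(k/\varepsilon)$ with distances in $[1,3]$.*

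*Proof.* Choose
$$B=\Big\lfloor\min\Big\{e^{h/16},\frac1{12\varepsilon}\Big\}\Big\rfloor,\qquad\Lambda=\Big\lfloor\log_4\frac1{3\varepsilon B}\Big\rfloor.$$
Both are at least $1$, and Lemma 6 gives $M(k,\varepsilon)>hB\Lambda/32$. Note that $h\ge k/2-1$ and $h=\Theta(k)$.

If $e^{h/16}\ge\frac1{12\varepsilon}$, then $B\ge\frac1{24\varepsilon}$ and the bound is $\Omega(k/\varepsilon)$. This case includes all $k\ge32\ln\frac1\varepsilon$.

Otherwise, $B\ge e^{h/16}/2$. The choice of $\Lambda$ gives $\log\frac1\varepsilon=O(\Lambda+\log B)=O(\Lambda\sqrt B)$. Hence
$$B\Lambda=\Omega\big(\sqrt B\log\tfrac1\varepsilon\big)=\Omega\big(e^{k/64}\log\tfrac1\varepsilon\big).$$

The stream has length $\Lambda B|\mathcal A|hw+k-h=\mathrm{poly}(k/\varepsilon)$. ∎

**Corollary 1.** *For every fixed $k\ge3$, $M(k,\varepsilon)=\Theta(\log\frac1\varepsilon)$. For $k=k(\varepsilon)\ge3$ and $\varepsilon\to0$, we have $M(k,\varepsilon)=\varepsilon^{-o(1)}$ if and only if $k=o(\log\frac1\varepsilon)$.*

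*Proof.* The first statement combines Theorems 1 and 3. If $k=o(\log\frac1\varepsilon)$, Theorem 2 gives $M(k,\varepsilon)\le\varepsilon^{-1/g-o(1)}$ for every fixed $g$. Otherwise, $k\ge\gamma\ln\frac1\varepsilon$ for some $\gamma>0$ along a sequence $\varepsilon\to0$. Along that sequence, Theorem 3 gives $M(k,\varepsilon)=\Omega(\varepsilon^{-\min\{1,\gamma/64\}})$. ∎

### C. Ratio Exactly One Half

**Theorem 4.** *Fix $k\ge3$ and suppose that $n$ is known. Achieving ratio $\frac12$ with probability at least $\frac12$ requires $\Omega(\sqrt n)$ stored elements for infinitely many $n$. A deterministic algorithm achieves ratio $\frac12$ with $O(n^{1-1/(k-1)})$ stored elements.*

*Proof.* Apply Lemma 6 with $\varepsilon=0$, $B=1$, and arbitrary $\Lambda$. Then $n=h^3\Lambda^2+k-h$, and more than $h\Lambda/32$ elements are needed.

For the upper bound, cut the stream into at most $T=\lceil n^{1/(k-1)}\rceil$ batches of size at most $\lceil n/T\rceil$, and buffer one batch at a time. Maintain a family of sets, initially containing only the singleton of the first element. At the end of a batch, process each set $S$ with $|S|<k$, including newly created ones. Find the batch element $y$ farthest from $S$, and add $S\cup\{y\}$ to the family if $y\notin S$. Among the $k$-sets, keep only the best.

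A set is determined by the batches in which it grew. The family therefore has $O(T^{k-2})$ members, which gives the space bound.

Now start from the singleton and, in each batch, follow the extensions as long as the added element is at distance at least $\mathtt{OPT}/2$. If this chain never reached size $k$, every element would be at distance less than $\mathtt{OPT}/2$ from its last set. This contradicts (F2). ∎

## VI. Conclusion

We studied the memory needed to approach ratio $\frac12$ for max-min diversity in one pass with a distance oracle. For fixed $k\ge3$ it is $\Theta(\log\frac1\varepsilon)$. For $k\ge32\ln\frac1\varepsilon$ and distances in $[1,3]$ it is $\Theta(k/\varepsilon)$, so the guessing routine analyzed in [1] is optimal there. Polynomial dependence on $\frac1\varepsilon$ begins when $k$ has order $\log\frac1\varepsilon$.

Our bounds leave the coefficient of $\log\frac1\varepsilon$ between $2^{\Omega(k)}$ and $k^{O(k)}$. They also leave open the memory needed for ratio exactly $\frac12$ when $k\ge4$. Finally, the lower bounds concern the unconstrained problem, and do not address the smaller ratios that [1] obtains for two or more groups.
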